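\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}

\title[A short proof of Janson's tail bound]
{A short proof of Janson's upper tail bound for sums of geometric variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\operatorname{\mathbb E{}}}
\renewcommand\P{\operatorname{\mathbb P{}}}
\newcommand\gl{\lambda}
\newcommand\px{p_*}
\newcommand\ax{a_*}
\newcommand\ceil[1]{\lceil#1\rceil}
\newcommand\floor[1]{\lfloor#1\rfloor}

\begin{document}

\begin{abstract}
We prove the strongest of Janson's upper bounds for the upper tail of a sum
of independent geometric variables by a one-step recursion, without
generating functions. The same method handles independent exponential
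variables.
\end{abstract}

\maketitle

\section{Introduction and notation}

Fix $p_1,\dots,p_n\in(0,1]$, with $n\ge1$, and consider the sum
$X=X_1+\dots+X_n$ of independent random variables with the geometric laws
\begin{equation}
  \P(X_i=k)=p_i(1-p_i)^{k-1},\qquad k=1,2,\dots.
\end{equation}
(Throughout, $0^0=1$.) Write $\E[Y;A]$ for $\E(Y\boldsymbol1_A)$ and $y_+$
for $\max(y,0)$, and put
\begin{equation}
  \mu:=\E X=\sum_{i=1}^n\frac1{p_i},\qquad
  \px:=\min_i p_i,\qquad
  T(x):=\E[X;X\ge x].
\end{equation}

Janson \cite[Theorem 2.3]{Janson} proved that
$\P(X\ge\gl\mu)\le\gl^{-1}(1-\px)^{(\gl-1-\ln\gl)\mu}$ for all $\gl\ge1$.
The purpose of this note is to give a simpler proof. We estimate the
truncated mean $T$ instead of the tail probability. Beyond $\mu$, it
decreases by at least an explicit factor at each integer, and multiplying
these factors gives the power of $1-\px$. The factor $\gl^{-1}$ then comes
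from Markov's inequality, in the form
\begin{equation}\label{markov}
  x\P(X\ge x)\le T(x)\le\mu,\qquad x>0.
\end{equation}
We shall also need Bernoulli's inequality
\begin{equation}\label{bernoulli}
  (1-p)^\theta\le1-\theta p,\qquad 0\le p<1,\quad 0\le\theta\le1.
\end{equation}

\begin{remark}
The paper \cite{Janson} also bounds the lower tail of $X$ from above and the
upper tail from below. We do not reprove these two complementary results for
geometric variables.
\end{remark}

\section{The upper bound for the upper tail}

The proof in \cite{Janson} uses Chernoff's method. Two lemmas first sharpen
the inequality $\P(X\ge x)\le z^{-x}\E z^X$. Then $\E z^X$ is estimated by
convexity at a specially chosen $z$, and the resulting exponent is bounded
by differentiating an auxiliary function. (For extensions of the weaker
bound \cite[Theorem 2.1]{Janson}, and of its exponential analogue, to other
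distributions, see \cite[Theorem 3.1]{MM} and \cite[Theorem 4]{LT}.)
The proof below needs none of these steps, and it yields a slightly stronger
statement. Its ingredients are credited in Remark~\ref{Rsources}.

\begin{theorem}\label{Tmain}
Let $X$ be a sum of independent geometric variables with parameters
$p_1,\dots,p_n\in(0,1]$. If $\gl\ge1$, then
\begin{equation}\label{main}
  \P(X\ge\gl\mu)\le\frac{T(\gl\mu)}{\gl\mu}
  \le\gl^{-1}(1-\px)^{(\gl-1-\ln\gl)\mu}.
\end{equation}
\end{theorem}

\begin{proof}
The first inequality is \eqref{markov}. If $\px=1$, then $X=\mu$ a.s.\ and
the second is obvious, so let $\px<1$. For every integer $m$,
\begin{equation}\label{one}
  \E\Bigl[X_i-\frac1{p_i};\,X_i>m\Bigr]=\frac{1-p_i}{p_i}\,\E[X_i;X_i=m].
\end{equation}
Indeed, both sides vanish if $m\le0$. If $m\ge1$, both equal $m(1-p_i)^m$,
since $\P(X_i>m)=(1-p_i)^m$ and, by lack of memory, $X_i$ has conditional
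mean $m+1/p_i$ on this event.

Let $k>\mu$ be an integer. Apply \eqref{one} conditionally on $X-X_i$, with
$m=k-1-(X-X_i)$, so that the two events become $\{X\ge k\}$ and $\{X=k-1\}$.
Taking expectations, summing over $i$ and using $p_i\ge\px$, we get
\begin{equation}\label{sum}
\begin{split}
  T(k)-\mu\P(X\ge k)
  &\le\frac{1-\px}{\px}\,\E[X;X=k-1]\\
  &=\frac{1-\px}{\px}\bigl(T(k-1)-T(k)\bigr).
\end{split}
\end{equation}
Since $\P(X\ge k)\le T(k)/k$, this gives
\begin{equation}\label{rec}
  \Bigl(1-\frac{\px\mu}{k}\Bigr)T(k)\le(1-\px)\,T(k-1),
\end{equation}
and so, by \eqref{bernoulli} with $\theta=\mu/k$,
\begin{equation}\label{step}
  T(k)\le(1-\px)^{1-\mu/k}\,T(k-1).
\end{equation}
Iterate \eqref{step}, starting from $T(\floor\mu)\le\mu$. We find that
$T(\gl\mu)=T(\ceil{\gl\mu})\le\mu(1-\px)^S$, where, because $(1-\mu/x)_+$ is
nondecreasing for $x>0$,
\[
  S:=\sum_{k=\floor\mu+1}^{\ceil{\gl\mu}}\Bigl(1-\frac\mu k\Bigr)
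  \ge\int_\mu^{\gl\mu}\Bigl(1-\frac\mu x\Bigr)\,dx
  =(\gl-1-\ln\gl)\mu.
  \qedhere
\]
\end{proof}

Janson's other upper bounds for the upper tail of $X$
\cite[Theorem 2.1 and Corollaries 2.2 and 2.4]{Janson} are contained in the
following consequence, which is deduced as in \cite{Janson}.

\begin{corollary}
Under the assumptions of Theorem~\ref{Tmain},
\begin{equation}
  \P(X\ge\gl\mu)\le\gl^{-1}e^{-\px\mu(\gl-1-\ln\gl)}\le e^{1-\gl}.
\end{equation}
\end{corollary}

\begin{proof}
Combine \eqref{main} with $\gl-1-\ln\gl\ge0$, $1-\px\le e^{-\px}$ and
$\px\mu\ge1$.
\end{proof}

\begin{remark}\label{Rsources}
Identities such as \eqref{one} are classical, going back to de~Moivre for
the binomial law; see Diaconis and Zabell \cite{DZ}. In the language of
Stein's method, \eqref{one} identifies the Stein kernel of $X_i$, and
conditioning on the other summands is the standard way of passing to a sum.

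The closest earlier arguments that we know are the following two.
Arratia and Baxendale \cite[Lemma 2.1]{AB} use \eqref{markov} to obtain a
recursion for the tail probability, which they then iterate. They assume a
bounded size bias coupling, and our $X$ has none unless $\px=1$.
Saumard \cite{Saumard}, for variables with a density, turns a bound on the
Stein kernel into a differential inequality for the centred truncated mean
$\E[X-\mu;X\ge x]$. Our proof combines ideas of these two kinds. The point
is to run the recursion on the uncentred quantity $T$, which produces both
the exponent and the factor $\gl^{-1}$ in \eqref{main}.
\end{remark}

\section{Exponential distributions}

Now let the independent summands $X_i$ have densities $a_ie^{-a_ix}$, $x>0$,
where $a_1,\dots,a_n>0$. Define $X$ and $T$ as before, and put
\begin{equation}
  \mu:=\E X=\sum_{i=1}^n\frac1{a_i},\qquad \ax:=\min_i a_i.
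\end{equation}
The bounds on probabilities below are \cite[Theorem 5.1(i),(iii)]{Janson},
obtained there as limits of the geometric case. In a direct proof, our
recursion becomes a differential inequality, as in \cite{Saumard}, and this
gives the lower tail as well.

\begin{theorem}
Let $X$ be a sum of independent exponential variables with rates
$a_1,\dots,a_n>0$.
\begin{enumerate}
\item[\textup{(i)}] If $\gl\ge1$, then
\begin{equation}
  \P(X\ge\gl\mu)\le\frac{T(\gl\mu)}{\gl\mu}
  \le\gl^{-1}e^{-\ax\mu(\gl-1-\ln\gl)}.
\end{equation}
\item[\textup{(ii)}] If $0<\gl\le1$, then
\begin{equation}
  \P(X\le\gl\mu)\le e^{-\ax\mu(\gl-1-\ln\gl)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The function $g_i(y):=a_iy_+e^{-a_iy}$ is bounded and continuous, and for
all real $y$,
\begin{equation}
  \E[X_i;X_i\ge y]=\int_y^\infty g_i(u)\,du,\qquad
  \E\Bigl[X_i-\frac1{a_i};\,X_i\ge y\Bigr]=\frac{g_i(y)}{a_i}.
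\end{equation}
Apply these identities conditionally on $X-X_i$, with $y=x-(X-X_i)$, take
expectations and sum over $i$. The first shows that $T$ is continuously
differentiable, with $T'(x)=-\sum_i\E g_i(x-X+X_i)$. The second then gives
\begin{equation}\label{diff}
  T(x)-\mu\P(X\ge x)\le-T'(x)/\ax.
\end{equation}

(i). By \eqref{diff} and \eqref{markov}, $(\ln T)'(x)\le-\ax(1-\mu/x)$ for
$x>0$. Integrate from $\mu$ to $\gl\mu$, and use \eqref{markov} at both
endpoints.

(ii). Let $F(x):=\P(X\le x)$. For $x>0$ we have $F(x)>0$ and
$-T'(x)=xF'(x)$. The left side of \eqref{diff} equals
$\E[\mu-X;X<x]\ge(\mu-x)F(x)$. Hence $(\ln F)'(x)\ge\ax(\mu/x-1)$.
Integrate from $\gl\mu$ to $\mu$, and use $F(\mu)\le1$.
\end{proof}

\end{document}
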